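# The Range of Communication Needed for Multi-Depot Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-depot routing, $m$ servers stationed in a metric space must visit a set of requests and return to their depots, at minimum total distance. Hwang, Jaillet and Zhou studied the problem without communications, where the server of a request depends only on its location. We ask what is gained when it may also depend on nearby requests. A scheme has *range* $t$ if the server of each request $p$ is a deterministic function of $p$ and of the requests within $t$ times the distance from $p$ to its nearest depot. Let $\alpha(m,t)$ be the best approximation ratio of such a scheme in the worst metric space, with no limit on computation. For large $m$ and $1\le t\le m/\log m$, we prove that
$$\alpha(m,t)=2+\Theta\!\left(\frac{\log^* m}{t}\right).$$
Every fixed positive range gives ratio $\Theta(\log^* m)$. For depots on a line or in a Euclidean space of fixed dimension, the upper bound improves to $2+O(1/t)$. We also locate the end of the plateau at 2: the ratio $\alpha(m,t)$ stays above 2 until $t$ is linear in $m$, and for $m\ge2$ it tends to 1 if and only if $t/m\to\infty$.

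## 1 Introduction

A fleet that serves requests from several depots has to decide which server visits which request. A central planner can make this decision optimally, but must know every request. At the other extreme, Hwang, Jaillet and Zhou [13] forbid communications and fix a partition of the space in advance. They show that the Voronoi partition has approximation ratio $m$, and they obtain sublinear ratios for two classes of depots, including $O(\log m)$ for depots on a line.

They also point out that existing heuristics lie between these extremes. Such heuristics let nearby servers exchange requests, and they come without worst-case guarantees. This suggests a quantitative question: how far must information travel to achieve a given ratio?

We measure this distance in units of the distance from a request to its nearest depot. Range zero then gives exactly the static partitions, and infinite range gives the central planner. The best ratio turns out to have two thresholds, one at range $\log^*m$ and one at range $m$, with a long plateau at the value 2 between them.

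### 1.1 Our Contributions

Section 2 defines the model. All schemes are deterministic, and we restrict the information available to a scheme rather than its running time. We prove three results.

First, in Section 3.1, we give a scheme of any range $t>0$ with ratio $2+O((1+\log^*\lambda)/t)$. Here $\lambda\le m$ is the doubling constant of the set of depots. The ambient metric space and the number of requests are arbitrary.

Second, in Section 3.2, we prove a lower bound of $2+\Omega(\log^*(m/t)/t)$ for $1\le t\le cm$, where $c>0$ is an absolute constant. For large $m$ and $1\le t\le m/\log m$, both the leading constant and the order of the second term of our scheme are therefore optimal. A bounded ratio needs range $\Omega(\log^*m)$. In particular, no static partition scheme has a constant ratio in all metric spaces, which answers Open Problem 5 of [13]. We make no claim that $\log^*m$ is the right order at range zero.

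Third, in Section 3.3, we show that range $t\ge110m$ gives ratio $1+O(1/\sqrt{\log(t/m)})$. Conversely, for $t\ge m\ge2$ the worst-case ratio is at least $1+m/(33t)$.

### 1.2 Related Work

**Centralized routing.** Doubling a minimum spanning forest rooted at the depots gives ratio 2 [20]. Zhao, Liu and Xiao [24] recently obtained ratio $1+1/\sqrt2$ in polynomial time. These algorithms see the whole instance. Our results show that the guarantee of the first can be approached at very short range, while any guarantee below 2 needs range $\Omega(m)$.

**Decentralized routing.** The closest work is [13], whose offline model and cost measure we keep. Auction methods achieve constant ratios for a related objective, using bids that reach the whole fleet [16]. Limited communication range has been studied for assigning robots to targets [23], and experimentally for multi-depot routing [19]. We know of no earlier worst-case trade-off between range and ratio for multi-depot routing.

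**Local graph algorithms.** The function $\log^*$ comes from the coloring algorithm of Cole and Vishkin [4, 11] and the lower bound of Linial [18]. Trade-offs between ratio and locality of the form $\log^*n/t$ are known for independent and dominating sets [5, 17].

Our first scheme adapts the controlled merging of spanning tree fragments from [9, 15]. Two difficulties are specific to our setting: requests have no identifiers from a bounded set, and each request must decide at its own distance scale.

Our lower bound must hold although the metric space is known in advance. Such knowledge removes the $\log^*$ barrier for coloring in graphs of bounded degree [7]. We therefore use graphs of large girth and chromatic number, as in lower bounds for the supported LOCAL model [3].

Our long-range scheme combines a ball construction in the style of Jerrard [14] and Sandier [22], written as moat growing [10], with shifting and patching [1, 2].

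## 2 Problem Formulation

Let $(\mathbb M,d)$ be a metric space with a set $X$ of $m$ depots, each holding one server. An instance is a finite set $I\subseteq\mathbb M\setminus X$ of requests. We exclude requests at depots because they can be served for free.

For $x\in X$, let $TSP_x(S)$ be the length of a shortest tour through $S\cup\{x\}$. An assignment that gives the set $S_x$ to each depot $x$ costs $\sum_xTSP_x(S_x)$, and $OPT(I)$ is the least cost of an assignment. Equivalently, $OPT(I)$ is the least total length of closed walks that cover $I$ and each contain a depot. Thus $OPT$ is monotone and subadditive.

We call $r(p)=d(p,X)$ the *height* of $p$, and write $B(p,\rho)$ for the closed ball. Logarithms are binary unless written $\ln$. The number $\log^*m$ counts the applications of $\log$ needed to bring $m$ to at most 1.

**Definition 2.1.** *Let $t\ge0$. The* view *of a request $p\in I$ is $I\cap B(p,t\,r(p))$. A* scheme of range $t$ *is a function that maps each request and its view to a depot. It may depend arbitrarily on $\mathbb M$ and $X$. We write $DIS(I)$ for the cost of the resulting assignment.*

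**Definition 2.2.** *The* ratio *of a scheme is the supremum of $DIS(I)/OPT(I)$ over nonempty instances. The number $\alpha(m,t)$ is the supremum, over metric spaces with at most $m$ depots, of the infimum of the ratios of schemes of range $t$.*

Clearly $\alpha(m,t)$ is nondecreasing in $m$ and nonincreasing in $t$.

**Remark 2.1.** Suppose that every request is first reported to its nearest depot. The depot that receives $p$ can then evaluate the scheme after hearing from the depots within distance $(2t+2)r(p)$. A range fixed in absolute terms would depend on the unit of length: magnifying a finite metric space would reduce it to range zero.

Both lower bounds use the following observation.

**Lemma 2.1.** *If a scheme has ratio at most $\alpha$, and a request $p$ with view $J$ is assigned to $x$, then $d(p,x)\le\alpha\,OPT(J)/2$.*

*Proof.* The request $p$ has the same view in the instance $J$. Hence $2d(p,x)\le DIS(J)\le\alpha\,OPT(J)$. ∎

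## 3 Schemes of Bounded Range

### 3.1 Short Range

The *doubling constant* $\lambda$ of $X$ is the least number such that every ball of the metric space $X$ is covered by $\lambda$ balls of $X$ of half the radius. Always $\lambda\le m$. For depots on a line or in a Euclidean space of fixed dimension, $\lambda=O(1)$.

**Theorem 3.1.** *There is an absolute constant $C$ such that, for every metric space, every depot set of doubling constant $\lambda$ and every $t>0$, some scheme of range $t$ has ratio at most $2+C(1+\log^*\lambda)/t$.*

The scheme builds pieces of a minimum spanning tree. It connects a piece to a depot once the piece is large enough to pay for the connection. A fixed linear order on $\mathbb M$ breaks all ties, in the same way for all instances.

**Fragments.** Consider the complete graph on $I\cup\{*\}$, where the edge $p*$ has length $r(p)$. Let $T$ be its minimum spanning tree. Identifying the depots in an optimal solution shows that $\operatorname{len}(T)\le OPT(I)$.

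A *fragment* is a subtree $P$ of $T$ that avoids $*$. Let $e(P)$ be the shortest edge of the complete graph leaving $P$. This edge belongs to $T$. Define
$$\operatorname{size}(P)=\operatorname{len}(P)+\operatorname{len}(e(P)).$$

**Lemma 3.1.** *(a) Disjoint fragments have total size at most $\operatorname{len}(T)$.*

*(b) If disjoint fragments $P_1,\dots,P_g$ are joined into one fragment $Q$ by some of the edges $e(P_i)$, then $\operatorname{size}(Q)\ge\sum_i\operatorname{size}(P_i)$.*

See Appendix A.1 for the proof.

**Tags.** Tags take the place of identifiers. For each integer $k$, fix a maximal set $X_k\subseteq X$ with pairwise distances greater than $2^k$. For $j\in\mathbb Z\cup\{-\infty\}$, the *$j$-tag* of a request $p$ is the pair $(k,x)$, where $k=\max\{j,\lceil\log r(p)\rceil\}$ and $x$ is the point of $X_k$ nearest to $p$. Thus
$$d(p,x)\le2^{k+1},\qquad 2^k\le\max\{2^j,2r(p)\}.\tag{1}$$

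**The Merge Scheme.** The scheme has a parameter $\ell>0$. At any moment some requests have been assigned for good, and the others are partitioned into tagged fragments. Initially each request is a fragment with its $(-\infty)$-tag.

There is a phase for each integer $j$, in increasing order. In phase $j$, put $s=2^j$ and call a fragment *light* if its size is less than $s$. The *target* of a fragment $P$ is what lies at the other end of $e(P)$: a fragment, an assigned request, or $*$.

1. *Retag.* Every light fragment takes the $j$-tag of its first request.

2. *Equal tags.* If a light fragment $P$ has a light target with the same tag, then $P$ selects $e(P)$, and both fragments are called *passive*. The remaining light fragments are *active*.

3. *Different tags.* Color the active fragments with $1,\dots,6$, so that each differs from its target whenever the target is active. Appendix A.3 specifies how. First, every active $P$ whose target is not active, or has a smaller color, selects $e(P)$. Then every active $P$ not touched by an edge selected so far in this phase selects $e(P)$, all at once. The fragments that select an edge in this step are *movers*.

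4. *Merge.* Passive fragments merge along the edges of Step 2 and keep their common tag. Each mover follows targets until it reaches something that is not a mover.
   - If it reaches a fragment, it joins that fragment and adopts its tag.
   - If it reaches an assigned request, its requests receive the same server.
   - If it reaches $*$ through an edge $q*$, its requests are assigned to the depot nearest to $q$.

5. *Close.* If $\ell\ge1/100$, every fragment that contains a request $p$ with $\ell\,r(p)\le s$ is assigned to the depot nearest to the fragment. If $\ell<1/100$, every fragment whose tag $(k,x)$ satisfies $\ell\,2^k\le s$ is assigned to $x$.

Nothing happens in the phases with $j$ sufficiently negative. We may therefore start at any such phase without affecting the outcome.

Step 2 may create fragments that are much wider than $s$. This does not harm locality, since their members already agree on a tag. The next two lemmas are proved in Appendices A.2 and A.3.

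**Lemma 3.2.** *In phase $j$, a sequence of movers, each the target of the previous one, has at most 11 terms. After Step 4, every fragment has size at least $s$, and every request $p$ in a fragment with tag $(k,x)$ satisfies*
$$d(p,x)\le2^{k+1}+24s,\qquad 2^k\le2r(p)+48s.\tag{2}$$

**Lemma 3.3.** *The Merge scheme assigns every request and has range at most $C_0\,\ell\,(1+\log^*\lambda)$, for an absolute constant $C_0$.*

*Proof of Theorem 3.1.* Consider a fragment $P$ closed in phase $j$. If $\ell\ge1/100$, it is within distance $s/\ell$ of its depot. Otherwise (2) bounds this distance by $2s/\ell+24s\le3s/\ell$. In both cases we can join $P$ to its depot by an edge of length at most $3\operatorname{size}(P)/\ell$. The closed fragments are disjoint, so by Lemma 3.1(a) these edges have total length at most $3\operatorname{len}(T)/\ell$.

Add all selected edges, reading $q*$ as the edge from $q$ to its nearest depot. The selected edges belong to $T$. We obtain edge-disjoint trees, one for each depot, that connect the depots to their requests. Doubling the trees gives
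$$DIS(I)\le2(1+3/\ell)\operatorname{len}(T)\le(2+6/\ell)\,OPT(I).$$
By Lemma 3.3 we may take $\ell=t/(C_0(1+\log^*\lambda))$. ∎

### 3.2 A Matching Lower Bound

**Theorem 3.2.** *There is an absolute constant $c>0$ such that $\alpha(m,t)\ge2+c\log^*(m/t)/t$ whenever $1\le t\le cm$.*

The bad instance is a long cycle. One server can travel around it once. A local scheme must use nearby servers, so it pays for the cycle twice. We choose the cycle so that the scheme also uses many different servers, each of which pays to reach it.

**The Metric Space.** Fix $t\ge1$ and an integer $w\ge1$. Put
$$u=t/w,\qquad h=30w^2,\qquad R=9w^2u.$$
Erdős [6] showed that, for $g\ge3$ and $\chi\ge2$, there is a graph with girth greater than $g$, chromatic number at least $\chi$, and $\chi^{O(g)}$ vertices. Let $G$ be such a graph, where $g=3h$ and $\chi$ is obtained from $9(2w+1)h$ by applying $y\mapsto2^y$ a total of $2w$ times.

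Add a new vertex, and join it to each vertex of $G$ by a separate path of $h$ edges, called a *spoke*. Give each edge of the resulting graph $H$ length $u$. Subdivide it into $\lceil2u\rceil$ pieces of equal length $\delta\le1/2$, and let $Y$ be the resulting vertex set. Finally, attach a depot to each point of $Y$ by a pendant edge of length 1. The metric is the shortest-path metric, and every point of $Y$ has height 1.

There are at most $N_wt$ depots, where $N_w=|V(H)|+3|E(H)|$ depends only on $w$ and satisfies $\log^*N_w=O(w)$. Every cycle has length greater than $2hu$, which gives the following property.

(T) Every path of length at most $hu$ is the unique shortest path between its ends. Hence every ball of radius at most $hu/2$ is a tree whose path metric agrees with $d$.

Suppose now that a scheme of range $t$ has ratio at most $2+w/(10t)$, and hence at most $3w$. If the view $J$ of a request lies on a path in $Y$ of length at most $2t$, then $OPT(J)\le4t+2$. By Lemma 2.1,
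$$\text{such a request is assigned to a depot within distance }3w(2t+1)\le R.\tag{3}$$

Orient the edges of $G$ arbitrarily. A *window* is a directed path $\omega=(v_{-w},\dots,v_w)$ in $G$. Let $I_\omega$ be the set of all points of $Y$ on it. Let $f(\omega)$ be the depot that the scheme gives to $v_0$ when its view is $I_\omega$.

**Lemma 3.4.** *There is a directed path $v_{1-w},\dots,v_{h+w}$ in $G$ whose windows $\omega_a=(v_{a-w},\dots,v_{a+w})$, for $1\le a\le h$, have pairwise distinct depots $f(\omega_a)$.*

See Appendix A.4 for the proof.

*Proof of Theorem 3.2.* Close the path of Lemma 3.4 into a cycle $Z$, using the spokes at its two ends. The path has fewer than $2h$ edges, so $Z$ has length $z<4hu$. Let $I$ consist of all points of $Y$ on $Z$. Then $z=\delta|I|$ and $OPT(I)\le z+2\le5hu$.

If two points of $I$ are at distance less than $hu$, their shortest path lies in $Z$. Otherwise it would contain a subpath with both ends on $Z$ and no edge in $Z$. This subpath is too short to traverse a spoke, so it lies in $G$. It would therefore close a cycle of fewer than $3h$ edges in $G$, which is impossible.

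Consequently every view in $I$ is an arc of $Z$ of length at most $2t$, and the view of $v_a$ is $I_{\omega_a}$ for $1\le a\le h$. By Lemma 3.4, at least $h$ servers are used.

By (3), each set $S_x$ lies in $B(x,R)$, which is a tree by (T). If $S_x$ is nonempty, the subtree spanning $S_x\cup\{x\}$ contains a pendant edge and at least $|S_x|-1$ other edges. Thus
$$TSP_x(S_x)\ge2+2\delta(|S_x|-1)\ge2\delta|S_x|+1.$$
Summing over the servers gives $DIS(I)\ge2z+h$. Therefore
$$\frac{DIS(I)}{OPT(I)}\ge2+\frac{h-4}{z+2}>2+\frac{h/2}{5hu}=2+\frac w{10t},$$
a contradiction.

We have shown that $\alpha(m,t)\ge2+w/(10t)$ whenever $N_w\le m/t$. If $m/t\ge N_1$, take the largest such $w$. Then $\log^*(m/t)\le\log^*N_{w+1}=O(w)$, and the theorem follows. ∎

**Corollary 3.1.** *For all sufficiently large $m$ and all $1\le t\le m/\log m$, we have $\alpha(m,t)=2+\Theta(\log^*m/t)$, with absolute implied constants. For every fixed $t>0$, we have $\alpha(m,t)=\Theta(\log^*m)$ as $m\to\infty$.*

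*Proof.* The upper bounds follow from Theorem 3.1. For the first lower bound, apply Theorem 3.2 and note that $\log^*(m/t)\ge\log^*m-1$. For fixed $t<1$, use $\alpha(m,t)\ge\alpha(m,1)$. ∎

### 3.3 Long Range

**Theorem 3.3.** *If $t\ge110m$, then $\alpha(m,t)\le1+O(1/\sqrt{\log(t/m)})$.*

Even at this range a request may see only a small part of the instance, because heights can differ by arbitrarily large factors. We divide the instance by scale into parts, each visible to all of its members, and solve each part optimally.

**Blocks.** Give each depot $x$ a radius $\rho_x(s)$ that grows continuously with time $s$, starting from $\rho_x(0)=0$. At time $s$, join depots $x,y$ if $d(x,y)\le\rho_x(s)+\rho_y(s)$, and call the connected components *clusters*. The radius $\rho_x$ grows at a rate equal to the number of depots in the cluster of $x$.

The *block* of a cluster is the union of its balls $B(x,\rho_x(s))$. The blocks at one time are disjoint, and each lies inside a block at every later time. Let $\tau(p)$ be the first time at which $p$ lies in a block. For a request, $0<\tau(p)\le r(p)$. For $s\ge\tau(p)$, let $n_p(s)$ be the number of depots in the block of $p$.

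**Lemma 3.5.** *A block at time $s$ with $n$ depots has diameter at most $2ns$. For $p,q\in\mathbb M$, let $E(p,q)$ be the set of times at which $p$ lies in a block that does not contain $q$. Then*
$$\int_{E(p,q)}n_p(s)\,ds\le d(p,q).$$

Fix an integer $\Delta\ge1$. Divide time into the *intervals* $W_n=[e^{n\Delta},e^{(n+1)\Delta})$, for $n\in\mathbb Z$. A *moat* is a pair $(A,W_n)$, where $A$ is a block at some time $s\ge e^{(n+1)\Delta}$. The moat *contains* a request $p\in A$ if $\tau(p)\in W_n$, and it *encloses* $p\in A$ if $\tau(p)<e^{n\Delta}$. The next lemma says that it is cheap to cut an instance along empty moats.

**Lemma 3.6.** *Consider a family of moats in which moats with the same interval have disjoint blocks. Suppose that each request of an instance $J$ is enclosed by some moat of the family and contained in none. Group the requests by the earliest moat that encloses them. Then*
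$$\sum_{\text{groups }F}OPT(F)\le(1+8/\Delta)\,OPT(J).$$

These lemmas are proved in Appendices A.5 and A.6.

**The Moat Scheme.** Put $s_i=e^{2\Delta^2i}$ for $i\in\mathbb Z$. *Epoch* $i$ is $[s_i,s_{i+1})$. It consists of $2\Delta$ intervals, the first of which has even index.

For each $i$ and each block $A$ at time $s_{i+1}$, there are $\Delta$ *candidates*: the moats $(A,W_n)$ with $W_n$ in epoch $i$ and $n$ even. Let $I(A,n)$ be the set of requests that such a moat contains.

1. For each $i$ and $A$, choose the first candidate that minimizes $OPT(I(A,n))$. Call its set $I(A,n)$ a *buffer*.
2. Group the requests outside the buffers by the earliest chosen moat that encloses them.
3. Assign each buffer and each group by an optimal assignment that depends only on that set.

*Proof of Theorem 3.3.* Let $\tau(p)$ lie in epoch $i$. Then $p$ belongs to a buffer of epoch $i$, or to the group of a moat of epoch $i$ or $i+1$. Let $A'$ be the block of $p$ at time $s_{i+2}$. Every earlier block that meets $A'$ lies inside it, so the buffer or group of $p$ is determined by $I\cap A'$. By Lemma 3.5,
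$$\operatorname{diam}(A')\le2ms_{i+2}\le2me^{4\Delta^2}r(p).$$
The scheme therefore has range $2me^{4\Delta^2}$.

To bound the cost of the buffers, apply Lemma 3.6 to the union of all the sets $I(A,n)$. Use the moats $(A,W_{n+1})$ that follow the candidates. The resulting groups are exactly the sets $I(A,n)$, so
$$\sum_{\text{candidates }(A,W_n)}OPT(I(A,n))\le(1+8/\Delta)\,OPT(I).$$
The buffers account for at most a fraction $1/\Delta$ of this sum.

Next apply Lemma 3.6 to the requests outside the buffers, using the chosen moats. This bounds the cost of the groups by $(1+8/\Delta)OPT(I)$. Concatenating the tours of each server gives
$$DIS(I)\le(1+1/\Delta)(1+8/\Delta)\,OPT(I)\le(1+17/\Delta)\,OPT(I).$$
Take $\Delta=\lfloor\frac12\sqrt{\ln(t/(2m))}\rfloor$, which is at least 1 when $t\ge110m$. ∎

**Theorem 3.4.** *If $t\ge m\ge2$, then $\alpha(m,t)\ge1+m/(33t)$.*

See Appendix A.7 for the proof. By Theorems 3.3 and 3.4 and monotonicity in $t$, along any sequence of pairs $(m,t)$ with $m\ge2$, we have $\alpha(m,t)\to1$ if and only if $t/m\to\infty$.

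## 4 Open Problems

**Open Problem 1.** If the servers share random bits, is the best expected ratio $2+\Theta(1/t)$ for $1\le t\le cm$?

The proof of Lemma 3.4 chooses the instance after the scheme is fixed, so it does not apply to randomized schemes.

**Open Problem 2.** How fast does $\alpha(m,t)$ approach 1 as $t/m$ grows?

Theorems 3.3 and 3.4 agree on the threshold but leave a large gap in the rate.

**Open Problem 3.** How does $\alpha(m,t)$ behave when $t$ tends to zero with $m$?

Theorem 3.1 still applies there, but we have not proved a matching lower bound.

## References

[1] S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *J. ACM* 45, 1998.

[2] B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM* 41, 1994.

[3] A. Balliu, T. Boudier, S. Brandt and D. Olivetti. Tight lower bounds in the supported LOCAL model. *PODC*, 2024.

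[4] R. Cole and U. Vishkin. Deterministic coin tossing with applications to optimal parallel list ranking. *Information and Control* 70, 1986.

[5] A. Czygrinow, M. Hańćkowiak and W. Wawrzyniak. Fast distributed approximations in planar graphs. *DISC*, 2008.

[6] P. Erdős. Graph theory and probability. *Canad. J. Math.* 11, 1959.

[7] K.-T. Foerster, J. Hirvonen, S. Schmid and J. Suomela. On the power of preprocessing in decentralized network optimization. *INFOCOM*, 2019.

[8] T. Gallai. On directed paths and circuits. In *Theory of Graphs (Tihany, 1966)*, 1968.

[9] J. A. Garay, S. Kutten and D. Peleg. A sublinear time distributed algorithm for minimum-weight spanning trees. *SIAM J. Comput.* 27, 1998.

[10] M. X. Goemans and D. P. Williamson. A general approximation technique for constrained forest problems. *SIAM J. Comput.* 24, 1995.

[11] A. V. Goldberg, S. A. Plotkin and G. E. Shannon. Parallel symmetry-breaking in sparse graphs. *SIAM J. Discrete Math.* 1, 1988.

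[12] C. C. Harner and R. C. Entringer. Arc colorings of digraphs. *J. Combin. Theory Ser. B* 13, 1972.

[13] D. Hwang, P. Jaillet and Z. Zhou. Distributed multi-depot routing without communications. arXiv:1412.2123, 2014.

[14] R. L. Jerrard. Lower bounds for generalized Ginzburg–Landau functionals. *SIAM J. Math. Anal.* 30, 1999.

[15] S. Kutten and D. Peleg. Fast distributed construction of small $k$-dominating sets and applications. *J. Algorithms* 28, 1998.

[16] M. G. Lagoudakis et al. Auction-based multi-robot routing. *Robotics: Science and Systems*, 2005.

[17] C. Lenzen and R. Wattenhofer. Leveraging Linial's locality limit. *DISC*, 2008.

[18] N. Linial. Locality in distributed graph algorithms. *SIAM J. Comput.* 21, 1992.

[19] A. Meighan, H. Kim and O. Dantsker. HALO: Heterogeneous allocation via localized observations for the vehicle routing problem. arXiv:2609.38760, 2026.

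[20] S. Rathinam, R. Sengupta and S. Darbha. A resource allocation algorithm for multivehicle systems with nonholonomic constraints. *IEEE Trans. Autom. Sci. Eng.* 4, 2007.

[21] B. Roy. Nombre chromatique et plus longs chemins d'un graphe. *Rev. Française Informat. Recherche Opérationnelle* 1, 1967.

[22] E. Sandier. Lower bounds for the energy of unit vector fields and applications. *J. Funct. Anal.* 152, 1998.

[23] S. L. Smith and F. Bullo. Target assignment for robotic networks: asymptotic performance under limited communication. arXiv:cs/0703067, 2007.

[24] J. Zhao, Y. Liu and M. Xiao. A $(1+1/\sqrt2)$-approximation for the multiple-depot traveling salesman problem. arXiv:2609.19537, 2026.

## A Appendix

### A.1 Proof of Lemma 3.1

(a) Root $T$ at $*$. The parent edges of the vertices of a fragment $P$ are the edges of $P$ together with one edge leaving $P$. Their total length is at least $\operatorname{size}(P)$. Disjoint fragments have disjoint sets of parent edges.

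(b) Exactly $g-1$ distinct edges are used. After renumbering, they are $e(P_2),\dots,e(P_g)$. They form a tree on the fragments, so following them from any $P_i$ leads to $P_1$. If $e(P_i)$ ends in $P_{i'}$, it also leaves $P_{i'}$, and so it is at least as long as $e(P_{i'})$. Hence $e(P_1)$ is a shortest edge among the $e(P_i)$.

The edge $e(Q)$ leaves some $P_i$, so it is at least as long as $e(P_1)$. Therefore
$$\operatorname{size}(Q)=\sum_i\operatorname{len}(P_i)+\sum_{i\ge2}\operatorname{len}(e(P_i))+\operatorname{len}(e(Q))\ge\sum_i\operatorname{size}(P_i).\qquad∎$$

### A.2 Proof of Lemma 3.2

Call a mover *early* or *late* according to the part of Step 3 in which it selects its edge. The target of an early mover is touched by a selected edge, so it is not a late mover. A sequence of movers thus consists of late movers followed by early movers.

A late mover has an active target of larger color, so the sequence has at most 5 late movers. Colors strictly decrease along early movers, so it has at most 6 of them. This proves the first claim, and shows that Step 4 is well defined.

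We prove the other claims by induction on $j$. They hold in the initial phases, in which nothing happens.

At the start of phase $j$, all fragments have size at least $s/2$. Every light fragment is touched by an edge selected in this phase. It is therefore either assigned or merged with at least one other fragment. By Lemma 3.1(b), every fragment left after Step 4 has size at least $s$.

For (2), we maintain the following invariant. After Step 4, each request in a fragment with tag $(k,x)$ is within distance $24s$ of a request whose $j'$-tag is $(k,x)$ for some $j'\le j$.

For a request in a fragment that was not light, the distance is at most $12s$ by induction. For a request in a light fragment that is not a mover, it is at most $s$ by Step 1. A request in a mover that remains unassigned is within $11s$ of a request of one of these two kinds, whose tag it adopts. This proves the invariant. Inequalities (2) follow from (1) and the triangle inequality. ∎

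### A.3 Proof of Lemma 3.3

**The deadline.** Suppose that $p$ is unassigned after phase $j$. If $\ell\ge1/100$, then $s<\ell\,r(p)$. If $\ell<1/100$, then (2) gives
$$s<\ell\,2^k\le2\ell\,r(p)+s/2.$$
In both cases $s<4\ell\,r(p)$. Hence $p$ is assigned by the end of phase $j(p)=\lceil\log(4\ell\,r(p))\rceil$, and $2^{j(p)}<8\ell\,r(p)$.

**The coloring.** We use the Cole–Vishkin algorithm in the following form [4, 11]. Suppose that every node of a digraph has at most one out-neighbor. Then a proper $N$-coloring can be reduced to a proper 6-coloring in $O(1+\log^*N)$ rounds, in each of which a node reads only its own color and that of its out-neighbor.

A ball of $X$ of radius $8\cdot2^k$ is covered by $\lambda^4$ balls of radius $2^{k-1}$, each containing at most one point of $X_k$. We can therefore color $X_k$ greedily, in advance, with $\lambda^4$ colors, so that distinct points within distance $8\cdot2^k$ have distinct colors. The initial color of an active fragment with tag $(k,x)$ is the pair formed by $k\bmod3$ and the color of $x$.

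We check that this coloring is proper. Let an active fragment have an active target. Their tags $(k,x)$ and $(k',x')$ differ, since otherwise both would be passive. Their first requests are within distance $2s$, so their values of $\max\{s,r(\cdot)\}$ differ by a factor of at most 3. Hence $|k-k'|\le2$.

If $k\equiv k'\pmod3$, it follows that $k=k'$ and $x\ne x'$. By (1), $d(x,x')\le2^{k+2}+2s\le6\cdot2^k$, so $x$ and $x'$ have distinct colors. Step 3 thus takes $O(1+\log^*\lambda)$ rounds.

**Locality of a phase.** The *state* of a request is its server if it is assigned. Otherwise its state consists of its fragment's tag and the selected edges at the request. During a phase, the state also holds the temporary colors and marks of Steps 2 and 3. A *local update* recomputes the state of each request from the requests within distance $O(s)$ and their states.

If the fragment $P$ of $p$ is light, then $P$ and the other end of $e(P)$, unless it is $*$, lie in $B(p,s)$. Thus $p$ can determine from this ball whether $P$ is light, and if so can find $P$ and $e(P)$. Light fragments that have $P$ as their target lie in $B(p,2s)$. Steps 1 to 3 therefore take $O(1+\log^*\lambda)$ local updates.

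In Step 4, only requests in movers change their tag or receive a server. By Lemma 3.2, they find the required information within distance $11s$. Other requests only record newly selected edges, which are shorter than $s$.

In Step 5 with $\ell<1/100$, a request needs only its own tag. If $\ell\ge1/100$, a fragment that closes contains a request of height at most $100s$. By (2), its tag $(k,x)$ has $2^k\le248s$, and the whole fragment lies in $B(x,520s)$. Every request can thus carry out Step 5 by exploring its fragment up to distance $1040s$.

**The range.** For an absolute constant $C_1$, the state of $p$ after phase $j$ depends only on the requests within distance $C_1(1+\log^*\lambda)2^j$ and their states before that phase. Consider two instances containing $p$ that agree within distance
$$\sum_{j\le j(p)}C_1(1+\log^*\lambda)2^j<16C_1\,\ell\,(1+\log^*\lambda)\,r(p)$$
of $p$. Start both at a common, sufficiently early phase. Initial states depend only on locations, so $p$ has the same state in both instances after phase $j(p)$. Hence it receives the same server. ∎

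### A.4 Proof of Lemma 3.4

Let $D_0$ be the oriented graph $G$, and let $D_{k+1}$ be the line digraph of $D_k$. The nodes of $D_k$ are the directed walks with $k$ arcs. A directed walk with at most $3h$ arcs is a path, by the girth of $G$. Thus the nodes of $D_{2w}$ are the windows, and its arcs have the form
$$\omega=(v_{-w},\dots,v_w)\ \longrightarrow\ \omega'=(v_{-w+1},\dots,v_{w+1}).$$

We have $\chi(D_k)\le2^{\chi(D_{k+1})}$ [12]. Indeed, given a proper coloring of $D_{k+1}$, color each node of $D_k$ by the set of colors of its outgoing arcs. The color of an arc belongs to the set of its tail and not to that of its head, so this coloring is proper. By the choice of $G$,
$$\chi(D_{2w})\ge9(2w+1)h.$$

Call the arc $\omega\to\omega'$ *forward-bad* if
$$d(v_{w+1},f(\omega))\le d(v_w,f(\omega)),$$
and *backward-bad* if
$$d(v_{-w},f(\omega'))\le d(v_{-w+1},f(\omega')).$$

By (3), the vertex $v_w$ and its incident edges in $G$ lie within distance $R+(w+1)u\le hu/2$ of $f(\omega)$. This ball is a tree by (T), so all but at most one of these edges lead directly away from $f(\omega)$. Hence at most one forward-bad arc leaves each window. Symmetrically, at most one backward-bad arc enters each window.

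A digraph with all out-degrees at most one, or all in-degrees at most one, is 3-colorable. Fix proper 3-colorings $c_1$ and $c_2$ of the windows for the forward-bad and backward-bad arcs, respectively.

Let $\pi(\omega)$ be the least $i\in\{-w,\dots,w\}$ that minimizes $d(v_i,f(\omega))$. The triple $(c_1,c_2,\pi)$ takes at most $9(2w+1)$ values. Some class of windows with a common triple therefore induces a subgraph of chromatic number at least $h$.

The Gallai–Roy theorem [8, 21] states that a digraph of chromatic number at least $h$ has a directed path on $h$ nodes. We obtain consecutive windows $\omega_1,\dots,\omega_h$ of a directed path $v_{1-w},\dots,v_{h+w}$. They have a common value $\pi$, and no arc between them is bad.

Suppose that $f(\omega_a)=f(\omega_b)=x$ with $a<b$. Both $v_a$ and $v_b$ lie in $B(x,R)$. By (T), the subpath between them is their shortest path, so it lies in this ball too. The subpath from $v_{a-w}$ to $v_{b+w}$ then lies in the tree $B(x,R+wu)$. Distance to a point is convex along a path in a tree, so
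$$\varphi(i)=d(v_i,x),\qquad a-w\le i\le b+w,$$
is a convex sequence.

The arc $\omega_a\to\omega_{a+1}$ is not forward-bad, so $\varphi(a+w+1)>\varphi(a+w)$. All minimizers of $\varphi$ therefore lie in $[a-w,a+w]$, and the least one is $a+\pi$.

The arc $\omega_{b-1}\to\omega_b$ is not backward-bad, so $\varphi(b-w-1)>\varphi(b-w)$. All minimizers therefore lie in $[b-w,b+w]$, and the least one is $b+\pi$. This contradicts $a<b$. ∎

### A.5 Proof of Lemma 3.5

For a cluster $K$, put
$$D(K)=\max_{x,y\in K}\bigl(d(x,y)+\rho_x+\rho_y\bigr).$$
This bounds the diameter of its block. It starts at zero and grows at rate $2|K|$ between mergers.

Suppose that $K$ and $K'$ merge because $d(x,y)\le\rho_x+\rho_y$ for some $x\in K$ and $y\in K'$. For all $x'\in K$ and $y'\in K'$,
$$d(x',y')+\rho_{x'}+\rho_{y'}\le\bigl(d(x',x)+\rho_{x'}+\rho_x\bigr)+\bigl(d(y,y')+\rho_y+\rho_{y'}\bigr).$$
Hence $D(K\cup K')\le D(K)+D(K')$. It follows that $D(K)\le2|K|s$ at all times.

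If $E(p,q)$ is nonempty, it has the form $[\tau(p),s^*)$. Choose a depot $x$ with $d(x,p)\le\rho_x(\tau(p))$. From time $\tau(p)$ on, $\rho_x$ grows at rate $n_p(s)$. Throughout $E(p,q)$ we have $\rho_x(s)<d(x,q)$. The integral is therefore
$$\rho_x(s^*)-\rho_x(\tau(p))\le d(x,q)-d(x,p)\le d(p,q).\qquad∎$$

### A.6 Proof of Lemma 3.6

Keep only the finitely many moats with nonempty groups. For each such moat $(A,W)$, choose a random time $\sigma\in W$ with density $1/(\Delta\sigma)$. Take all blocks at time $\sigma$ that lie inside $A$. Since the moat contains no request of $J$, these blocks cover exactly the requests of $J$ that it encloses.

Start with optimal tours for $J$, viewed as closed walks on $J\cup X$. Process the moats in order of their intervals, and for each of their blocks $B$ do the following. Fix a depot $x_B\in B$. Set aside every walk that lies entirely in $B$. In every other walk, replace each maximal run $p_1,\dots,p_k$ of consecutive vertices in $B$ by the single vertex $x_B$, and set aside the closed walk $x_B,p_1,\dots,p_k,x_B$.

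Every walk, whether remaining or set aside, still contains a depot. The walks set aside for a moat cover its group. Hence $\sum_FOPT(F)$ is at most the final total length of all walks.

Each run increases the total length by at most $4\operatorname{diam}(B)$. We charge $2\operatorname{diam}(B)$ to each edge with exactly one end in $B$. A block processed later either contains $B$ or is disjoint from it, so its number of crossing edges does not change. We may therefore count all crossings in the original tours.

Consider an edge of these tours with ends $p,q$, and its charges from blocks that contain $p$ but not $q$. For each interval $W$, at most one moat $(A,W)$ has $p\in A$. By Lemma 3.5, the expected sum of these charges is at most
$$\int_{E(p,q)}4\,n_p(s)\,s\,\frac{ds}{\Delta s}\le\frac{4\,d(p,q)}{\Delta}.$$
Adding the same bound with $p$ and $q$ exchanged, and summing over the edges, gives an expected increase of at most $8\,OPT(J)/\Delta$. The groups do not depend on the random times, so the lemma follows. ∎

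### A.7 Proof of Theorem 3.4

Take a cycle of $z=m\lceil20t/m\rceil$ edges of length 1, so that $20t\le z\le21t$. Choose $m$ equally spaced vertices, called *bases*, and attach a depot to each by an edge of length 1. Let $I$ consist of all vertices of the cycle. Then $OPT(I)\le z+2\le22t$.

Consider a scheme of range $t$. We may assume that its ratio is at most $3/2$. A base has height 1, so its view is an arc of length at most $2t$, whose optimal cost is at most $4t+2$. By Lemma 2.1, the base is assigned to a depot within distance $3t+3/2<z/4$. The bases assigned to one depot thus lie in an open half of the cycle, and there are at most $\lceil m/2\rceil$ of them.

Realize each tour as a closed walk in the graph. Such a walk traverses all edges of the cycle with the same parity. If the parity is odd, the walk has length at least $z+2$. If it is even, the walk uses each of its edges at least twice, so it has length at least $2|S_x|$.

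If no tour is odd, or at least two are, then $DIS(I)\ge2z>\frac32(z+2)$, contrary to our assumption. Hence exactly one tour is odd. At least $\lfloor m/2\rfloor$ bases belong to other servers, which pay at least 2 per request. Therefore
$$\frac{DIS(I)}{OPT(I)}\ge\frac{z+2+2\lfloor m/2\rfloor}{z+2}\ge1+\frac{2m/3}{22t}=1+\frac m{33t}.\qquad∎$$
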